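# Auditing the Past for Optimal Secure Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study state estimation in a noisy linear system when up to $f$ of its $n$ sensors are controlled by an attacker. The natural benchmark is the Kalman filter of an oracle who knows which sensors are good. We show that a real-time filter can match this oracle up to a *total* excess squared error of $O(\log^7 T)$ over $T$ rounds, even if the attacker sees the state and all current readings. The result holds for every system with invertible dynamics that stays observable after deleting any $2f$ sensors, and neither condition can be dropped. For prediction and LQG control, invertibility is not needed. The filter uses any robust decoder as a black box, and runs in polynomial time for generic dynamics. Its main idea comes from Byzantine robust optimization: average the history of each source before applying a robust rule.

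## 1 Introduction

> *"Life can only be understood backwards; but it must be lived forwards."* – after Søren Kierkegaard

Power grids, vehicles and industrial plants are steered by state estimates computed from many sensors. The Kalman filter is the optimal way to combine them, but one compromised sensor can move its output arbitrarily far. Secure state estimation asks for filters that tolerate $f$ such sensors. Without noise, the state can be recovered exactly when the system stays observable after deleting any $2f$ sensors (Fawzi et al., 2014; Shoukry & Tabuada, 2016).

With noise, an attacker can hide small perturbations among the errors of the good sensors. Efficient secure estimators keep the resulting error bounded, but are not known to make it optimal. The sharpest guarantee we know of (Mishra et al., 2017) searches over subsets of sensors, selects one after seeing a long window of data, and restricts what the attacker knows. This leaves a basic question: *can a real-time filter be as accurate as the Kalman filter that is told which sensors are attacked?*

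We answer it using an idea of Karimireddy, He & Jaggi (2021). The error of a robust aggregator scales with the noise in its good inputs, so they first average each worker's gradients over time. Averaging raw sensor readings is useless, since the state moves in every round. Instead, we use each sensor's history to learn a forecast of its next few readings, with the *same* averaging weights for all sensors. The attacker cannot know future noise, so this noise averages out. The forecasts of the good sensors then become nearly noiseless measurements of one common vector, and that vector is as good as the oracle's estimate.

**Contributions.**

- We give a filter that attains the oracle's error in every direction, with two decoder calls per round.
- We reduce its total excess error to polylogarithmic in $T$, for any given quadratic loss.
- We obtain the oracle's LQG cost, which is a separation principle under sensor attacks.
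- We characterize the invertible systems for which the oracle can be matched at all noise levels.
- We show that filters which do not track sensors over time cannot match it.

**Setup.** We work in the following model.

**Definition 1 (Secure filtering).** The state $x_t\in\mathbb R^d$ and the readings of sensors $i\in[n]$ obey
$$x_{t+1}=Ax_t+w_t,\qquad y_{i,t}=C_ix_t+v_{i,t}+a_{i,t},\qquad x_0=0.$$

- The noises $w_t\sim N(0,Q)$ and $v_t=(v_{i,t})_i\sim N(0,R)$ are independent of each other and across time, with $Q,R\succ0$.
- There is a fixed, unknown good set $\mathcal G$ with $|\mathcal G|\ge n-f$, on which $a_{i,t}=0$.
- The other $a_{i,t}$ are arbitrary $\mathcal F_t$-measurable vectors. Here $\mathcal F_t$ is generated by $w_0,\dots,w_{t-1}$, by $v_1,\dots,v_t$, and by the attacker's independent randomness.
- A filter knows $A$, the $C_i$ and $f$. Its output in round $t$ depends on the readings up to round $t$.

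For a set $S$ of sensors, the subscript $S$ denotes stacking. Let $\mathcal O_i$ stack $C_i,C_iA,\dots,C_iA^{d-1}$. The system is *$2f$-sparse observable* if $n>2f$ and $\mathcal O_S$ is injective whenever $|S|\ge n-2f$.

Let $P_{\mathcal G}$ be the steady-state error covariance of the Kalman filter that uses exactly the good sensors. It is convenient to estimate $Ax_t$. For estimates $\hat s_t$ and a weight matrix $M$, define
$$\mathrm{opt}=\operatorname{tr}(MAP_{\mathcal G}A^\top M^\top),\qquad \mathrm{Reg}_T(M)=\sum_{t=1}^T\mathbb E\|M(\hat s_t-Ax_t)\|^2-T\cdot\mathrm{opt}.$$
With $M=I$, this is the excess error in predicting $x_{t+1}$. If $A$ is invertible and $\hat x_t=A^{-1}\hat s_t$, then
$$\mathrm{Reg}_T(A^{-1})=\sum_{t=1}^T\mathbb E\|\hat x_t-x_t\|^2-T\operatorname{tr}P_{\mathcal G}.$$
No filter can guarantee a long-run error below $\mathrm{opt}$, because the bad sensors may report zeros. By scaling, and since only $M^\top M$ matters, we take $M$ square with $\|M\|\le1$. The symbols $O(\cdot)$ and $\lesssim$ hide constants depending only on the system and the decoder.

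## 2 Related work

**Secure estimation.** Noiseless reconstruction is NP-hard in general, but tractable when every eigenvalue of $A$ has geometric multiplicity one (Mao et al., 2022). Under noise, Pajic et al. (2017) and Nakahira & Mo (2018) give estimators with bounded error. Liu et al. (2021) and Li & Mo (2023) fuse local estimates by convex programs. These recover the Kalman estimate with some probability when there is no attack, and have bounded error otherwise.

Closest to our work is Mishra et al. (2017). Under $2f$-sparse observability, they run Kalman filters on subsets of sensors and select one by a residue test over a long window. With high probability, the average error on that window is within $\epsilon$ of the Kalman error of the worst set of $n-f$ sensors. Their test already exploits the attacker's ignorance of future noise, and their model also limits its knowledge of the good sensors' noise. We commit to each estimate immediately, let the attacker know all current noise, and compete with the actual good set at polylogarithmic regret. We also avoid the subset search whenever an efficient decoder exists.

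**History as a defense.** We take three ideas from Karimireddy et al. (2021): averaging each source before aggregation, clipping around an earlier estimate, and lower bounds for permutation-invariant methods. The removal rule in Section 6.2 follows Alistarh et al. (2018). Kane et al. (2024) estimate means online with a fixed set of bad sensors. Their model has no dynamics, and their guarantees lose constant or logarithmic factors.

**Learning filters.** Regressing future outputs on past outputs is the basis of subspace identification (Van Overschee & De Moor, 1996). Without attacks, online regression on a short window competes with Kalman output predictions (Kozdoba et al., 2019; Tsiamis & Pappas, 2023). We use the same truncation. In our problem, both features and labels are corrupted, and the target is the hidden state.

## 3 Limits of secure filtering

We begin with two situations in which the oracle cannot be matched. In the first, the state leaves no trace in later readings, so a lie about it can never be checked.

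**Counterexample 1.** Take $d=1$, $A=0$, $C_i=1$, $Q=1$, $R=I$ and $n>2f\ge2$. Split the sensors into $S,\mathcal B_1,\mathcal B_2$ with $|\mathcal B_1|=|\mathcal B_2|=f$. Put $x_t'=2\mathbb E[x_t\mid y_{S,t}]-x_t$. The law of $(x_t,x_t',y_{S,t})$ is symmetric in its first two entries.

Let $\mathcal B_1$ report $x_t$ plus noise, and let $\mathcal B_2$ report $x_t'$ plus noise. These readings arise when the state is $x_t$ and $\mathcal B_2$ is bad. They also arise when the state is $x_t'$ and $\mathcal B_1$ is bad. The average of a filter's errors in the two cases is at least
$$\tfrac14\mathbb E(x_t-x_t')^2=\frac1{n-2f+1},$$
whereas $P_{\mathcal G}=1/(n-f+1)$ in both.

In the second situation, too few sensors see some part of the state. This matters even for stable systems, where bounded error is trivial.

**Theorem 1 (Necessity of sparse observability).** Suppose the system is observable from all $n$ sensors and detectable from any $n-f$ of them, so that every $P_{\mathcal G}$ is finite. If it is not $2f$-sparse observable, then there are $Q,R\succ0$ and $c>0$ with the following property. For all large $T$, every filter has, for some good set and some attack,
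$$\sum_{t=1}^T\mathbb E\|\hat x_t-x_t\|^2\ge T(\operatorname{tr}P_{\mathcal G}+c).$$

## 4 Necessity of tracking sensors

Even in a benign system, a filter must remember which sensor said what.

**Definition 2 (Permutation-invariant filter).** A filter is permutation invariant if it depends on each round's readings only through their multiset.

**Theorem 2 (Error of permutation-invariant filters).** Take $d=1$, any $A$, $C_i=1$, $Q=1$, $R=I$ and $1\le f<n/2$. There is an attack on a fixed set of $f$ sensors under which every permutation-invariant filter satisfies, in every round,
$$\mathbb E(\hat x_t-x_t)^2\ge \frac1{40}\Big(\frac fn\Big)^2.$$

Here $P_{\mathcal G}\le1/(n-f)$. When $f$ is proportional to $n$, such a filter therefore loses a factor of order $n$. This applies, for example, to a Kalman filter fed with each round's median or trimmed mean.

## 5 Robust decoding and centering

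### 5.1 What we need from a decoder

**Definition 3 ($\kappa$-robust decoder).** A map $\mathrm{Dec}$ is a $\kappa$-robust decoder if, for all inputs $b_1,\dots,b_n$, all $x\in\mathbb R^d$ and all $\mathcal G$ with $|\mathcal G|\ge n-f$,
$$\|\mathrm{Dec}(b_1,\dots,b_n)-x\|^2\le\kappa\sum_{i\in\mathcal G}\|b_i-\mathcal O_ix\|^2 .$$

The value of $\kappa$ will affect only our lower-order terms. The next lemma records standard constructions (cf. Fawzi et al., 2014; Mao et al., 2022).

**Lemma 1 (Decoders).** Every $2f$-sparse observable system has a robust decoder. If every eigenvalue of $A$ has geometric multiplicity one, there is one that consists of fixed linear maps and $2d$ medians.

### 5.2 Features via centered clipping

Let $\mathbf y_{i,t}$ stack the *next* $d$ readings $y_{i,t+1},\dots,y_{i,t+d}$. For a good sensor,
$$\mathbf y_{i,t}=\mathcal O_iAx_t+\xi_{i,t},\tag{1}$$
where $\xi_{i,t}$ is a fixed linear function of $w_t,\dots,w_{t+d-1}$ and $v_{t+1},\dots,v_{t+d}$. Thus $\xi_{i,t}$ is a centered Gaussian that is independent of $\mathcal F_t$ and measurable with respect to $\mathcal F_{t+d}$.

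Our filters have one integer parameter $\ell\ge\ell_0\log T$, where $T\ge2$ and $\ell_0$ is a large enough constant. In round $t$ we compute a crude center
$$\bar x_t=A^{d-1}\mathrm{Dec}(\mathbf y_{1,t-d},\dots,\mathbf y_{n,t-d}),$$
with $\bar x_t=0$ for $t\le d$. Write $\mathrm{clip}(b)=b\min(1,\ell/\|b\|)$, and define
$$r_t=\big(\mathrm{clip}(y_{1,t}-C_1\bar x_t),\dots,\mathrm{clip}(y_{n,t}-C_n\bar x_t),\ \mathrm{clip}(\bar x_t-A\bar x_{t-1})\big),$$
with $r_t=0$ for $t\le0$. The *features*, the *target* and the *labels* are
$$\phi_t=(r_t,\dots,r_{t-\ell+1}),\qquad z_t=A(x_t-\bar x_t),\qquad Y_{i,t}=\mathbf y_{i,t}-\mathcal O_iA\bar x_t .$$
Under any attack, $\phi_t$ has dimension $O(\ell)$ and norm $O(\ell^{3/2})$. The target is never observed. The labels arrive in round $t+d$, and by (1),
$$Y_{i,t}=\mathcal O_iz_t+\xi_{i,t}\qquad(i\in\mathcal G).\tag{2}$$

Centering keeps these quantities small even when $A$ is unstable. It also makes the oracle nearly a linear function of the features. Let $\zeta$ be one plus the largest of the norms $\|w_t\|,\|v_t\|$ over $t\le T+d$.

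**Lemma 2 (The oracle is nearly linear).** Always $\|z_t\|\lesssim\zeta$, and $\|Y_{i,t}\|\lesssim\zeta$ for good $i$. There is an event $\mathcal E_0$ of probability at least $1-T^{-10}$ on which $\zeta\lesssim\sqrt{\log T}$. There is also a deterministic matrix $\Theta^\star$ with $\|\Theta^\star\|_F\lesssim1$ such that
$$\mathcal L^\star:=\sum_{t=1}^T\|M(\Theta^\star\phi_t-z_t)\|^2\quad\text{satisfies}\quad \mathbb E[\mathbf 1_{\mathcal E_0}\mathcal L^\star]\le T\cdot\mathrm{opt}+O(1).$$

## 6 Optimal filtering using sensor momentum

Labels are delayed by $d$ rounds, so we split time into $d$ *threads*, the residue classes modulo $d$. Write $s\prec t$ if $1\le s<t$ and $s\equiv t\pmod d$. All labels with $s\prec t$ are known in round $t$.

**Algorithm 1 (Filtering with sensor momentum).** In round $t$:

1. Compute $\bar x_t$, $\phi_t$ and $V_t=I+\phi_t\phi_t^\top+\sum_{s\prec t}\phi_s\phi_s^\top$.
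2. For each sensor $i$, compute its momentum
$$m_{i,t}=\Big(\sum_{s\prec t}Y_{i,s}\phi_s^\top\Big)V_t^{-1}\phi_t .$$
3. Decode $\hat z_t=\mathrm{Dec}(m_{1,t},\dots,m_{n,t})$ and output $\hat s_t=A\bar x_t+\hat z_t$.

The momentum is a weighted sum of the sensor's past labels. The regression weights $\phi_s^\top V_t^{-1}\phi_t$ replace the usual exponential weights.

### 6.1 Rate of convergence

**Theorem 3 (Matching the oracle).** For every $2f$-sparse observable system, every good set, every attack and every $M$, Algorithm 1 satisfies
$$\mathrm{Reg}_T(M)\lesssim \ell^2\sqrt T+\ell^4 .$$

*Proof sketch.* Let $z_t^\circ$ be the same weighted sum applied to the unobserved targets $z_s$. This is an online least-squares forecast, so it competes with $\Theta^\star$ however the features are corrupted. By (2), each good momentum is $\mathcal O_iz_t^\circ$ plus a weighted sum of noises. The squared norms of these sums total only $O(\ell^4)$ over all rounds. Hence the decoder nearly recovers $z_t^\circ$. Appendix D has the full proof.

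**Remark (Characterization).** With $\ell=\lceil\ell_0\log T\rceil$, the average excess error is $O(\log^2T/\sqrt T)$. Consider an invertible system satisfying the first sentence of Theorem 1. Together, Theorems 1 and 3 show that its oracle can be matched for all $Q,R\succ0$ if and only if it is $2f$-sparse observable.

**Remark (Implementation).** The sums are updated recursively. A round costs two decoder calls and a number of arithmetic operations polynomial in $\ell$ and the size of the system. The covariances $Q,R$ enter only through $\ell_0$. With $\ell=\lceil\log^2T\rceil$, the theorem holds for all large $T$ without any knowledge of them.

### 6.2 Improved regret using audits

The $\sqrt T$ term appears because the attacker can align the decoder's small error with the current estimation error. To prevent this, we use the decoder to audit the sensors' histories, and take labels from the sensors that pass.

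**Algorithm 2 (Filtering with audits).** Fix $M$ and put $\gamma=\ell^{-5}$. Each thread keeps a set $S$, initially $[n]$, and runs in epochs. An epoch starts with $\Theta=0$ and $H=I$. In round $t$, output $\hat s_t=A\bar x_t+\hat z_t$, where $\hat z_t=\Theta\phi_t$. When the labels of round $t$ arrive, and before the thread's next output:

1. Replace each $Y_{i,t}$ by $\mathrm{clip}(Y_{i,t})$. Set $\tilde z_t=\mathcal O_S^\dagger Y_{S,t}$, where $\dagger$ denotes the pseudoinverse.
2. Let $\nabla_t=2M^\top M(\hat z_t-\tilde z_t)\phi_t^\top$, and view $\nabla_t$ and $\Theta$ as vectors. Add $\gamma\nabla_t\nabla_t^\top$ to $H$. Replace $\Theta$ by the $H$-norm projection of $\Theta-H^{-1}\nabla_t$ onto $\{\|\Theta\|_F\le\sqrt\ell\}$.
3. Let $\psi_s=(\phi_s,\hat z_s)$. With sums over the rounds $s\le t$ of the epoch, compute
$$W=I+\sum_s\psi_s\psi_s^\top,\qquad N_i=\sum_sY_{i,s}\psi_s^\top W^{-1/2}.$$
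Apply $\mathrm{Dec}$ to $N_1,\dots,N_n$ column by column to obtain $\hat N$.
4. Remove from $S$ every $i$ with $\|N_i-\mathcal O_i\hat N\|_F>\ell^2$. If $S$ changed, start a new epoch.

Step 2 is the online Newton step of Hazan et al. (2007). A round uses $O(\ell)$ decoder calls and polynomial additional work.

**Theorem 4 (Polylogarithmic regret).** For every $2f$-sparse observable system, every good set and every attack, Algorithm 2 satisfies $\mathrm{Reg}_T(M)\lesssim\ell^7$. In particular, if $A$ is invertible, there is a filter with
$$\sum_{t=1}^T\mathbb E\|\hat x_t-x_t\|^2\le T\operatorname{tr}P_{\mathcal G}+O(\log^7T).$$

When no sensor is attacked, $\mathcal G=[n]$. The same filter then matches the Kalman filter on all $n$ sensors.

### 6.3 Closing the loop

Now let $x_{t+1}=Ax_t+Bu_t+w_t$, with $(A,B)$ stabilizable and $u_0=0$. The input $u_t$ may depend on the readings up to round $t$. The cost of a round is $x_t^\top Q_cx_t+u_t^\top R_cu_t$, where $Q_c,R_c\succ0$. Let $J_{\mathcal G}$ be the optimal long-run average cost for a controller that uses exactly the good sensors.

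**Corollary 5 (Secure LQG control).** For every $2f$-sparse observable system, there is a controller whose expected total cost over $T$ rounds is at most $TJ_{\mathcal G}+O(\log^7T)$, for every good set and every attack.

## 7 Conclusion

Under the condition already required for noiseless reconstruction, not knowing the attacked sensors costs only polylogarithmic regret in prediction and control. The same holds for filtering when the dynamics are invertible. Our results are theoretical: the constants depend on the conditioning of the system, and we have not optimized the logarithmic factors. The exact optimal error for systems outside these conditions remains open.

# Appendix

## A Proof of Theorem 1 (Necessity of sparse observability)

Partition $[n]$ into $S,\mathcal B_1,\mathcal B_2$ so that $|\mathcal B_j|\le f$ and $U=\ker\mathcal O_S\ne\{0\}$. The subspace $U$ is $A$-invariant. Let $\Pi_U$ be the orthogonal projection onto it. Put $\mathcal G_j=S\cup\mathcal B_j$, $R=I$ and $Q=I+\lambda\Pi_U$ with $\lambda>0$.

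Let $x'$ and $x''$ be independent trajectories driven by noises of covariance $I$ and $\Pi_U$. Both $x^\pm=x'\pm\sqrt\lambda\,x''$ have the law of the state. Since $x_t''\in U$, they produce the same readings on $S$.

Let $\mathcal B_1$ report noisy readings of $x^+$, and let $\mathcal B_2$ report noisy readings of $x^-$. This is an attack on state $x^+$ with good set $\mathcal G_1$. It is also an attack on state $x^-$ with good set $\mathcal G_2$. In either case, the attacker samples the decomposition of each $w_t$ from its conditional law. Every filter satisfies
$$\mathbb E\|\hat x_t-x_t^+\|^2+\mathbb E\|\hat x_t-x_t^-\|^2\ge2\lambda\,\mathbb E\|x_t''\|^2=2\lambda\sum_{k=0}^{t-1}\|A^k\Pi_U\|_F^2.\tag{3}$$
If $A|_U$ has spectral radius at least one, the right side diverges and we are done.

Otherwise, the covariance of $x_t''$ converges to a matrix $\Gamma$ with range $U$, and $(A,C_S)$ is detectable. So the sensors in $S$ yield an estimate $\tilde x_t$ of $x_t'$ whose mean squared error is bounded independently of $t$ and $\lambda$.

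We now bound the oracle's error. Write $D_j=C_{\mathcal G_j}$ and $J_j=\Gamma D_j^\top(D_j\Gamma D_j^\top)^\dagger$. Given good readings of $x^+$ on $\mathcal G_j$, consider the estimate $\tilde x_t+J_j(y_{\mathcal G_j,t}-D_j\tilde x_t)$. Its error is $\sqrt\lambda(J_jD_j-I)x_t''$ plus an independent term with bounded second moment. Optimality of the Kalman filter gives
$$\operatorname{tr}P_{\mathcal G_j}\le\lambda(\operatorname{tr}\Gamma-\gamma_j)+O(1),\qquad \gamma_j=\operatorname{tr}(J_jD_j\Gamma)\ge0,$$
where $O(1)$ does not depend on $\lambda$.

We have $\gamma_j>0$ unless $D_j$ vanishes on $U$. By observability, $D_1$ and $D_2$ cannot both vanish on the invariant subspace $U$. Hence $\operatorname{tr}P_{\mathcal G_1}+\operatorname{tr}P_{\mathcal G_2}<2\lambda\operatorname{tr}\Gamma$ for large $\lambda$. Summing (3) over $t$ proves the claim for one of the two attacks. ∎

## B Proof of Theorem 2 (Error of permutation-invariant filters)

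Let $\delta=f/n$. In round $t$, the attacker samples $w'$ so that $(w_{t-1},w')$ is a centered Gaussian pair, independent of the past, with unit variances and $\operatorname{Var}(w_{t-1}-w')=\delta^2$. Put $x=x_t$ and $x'=Ax_{t-1}+w'$.

For each good reading $h_i\sim N(x,1)$, the attacker samples $h_i'\sim N(x',1)$ from the standard symmetric maximal coupling. Let $k$ be the number of indices with $h_i'\ne h_i$. If $k\le f$, the bad sensors report these $k$ values $h_i'$ and $f-k$ zeros. Otherwise they report zeros.

Given the past, swapping $(x,h)$ with $(x',h')$ preserves the joint law. On $\{k\le f\}$ it also preserves the multiset of readings. Therefore
$$\mathbb E(\hat x_t-x)^2\ge\tfrac12\mathbb E\big[\mathbf 1_{k\le f}\big((\hat x_t-x)^2+(\hat x_t-x')^2\big)\big]\ge\tfrac14\mathbb E\big[\mathbf 1_{k\le f}(x-x')^2\big].$$
The total variation distance between the two Gaussians is at most $0.4|x-x'|$. So when $|x-x'|\le\delta$, Markov's inequality gives $\Pr(k\le f\mid x,x')\ge0.6$. A standard normal $Z$ has $\mathbb E[Z^2\mathbf 1_{|Z|\le1}]\ge0.19$. The error is thus at least $\frac14\cdot0.6\cdot0.19\,\delta^2\ge\delta^2/40$. ∎

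## C Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\epsilon^2=\sum_{i\in\mathcal G}\|b_i-\mathcal O_ix\|^2$. Choose $(z,S)$ with $|S|=n-f$ to minimize $\|b_S-\mathcal O_Sz\|$, and output $z$. The minimum is at most $\epsilon$, so $\|\mathcal O_{S\cap\mathcal G}(z-x)\|\le2\epsilon$. Since $|S\cap\mathcal G|\ge n-2f$, this gives $\|z-x\|\lesssim\epsilon$.

For the second claim, fix a complex Jordan basis $e_1,\dots,e_d$. Each eigenvalue has one Jordan block, so every invariant subspace is spanned by a subset of this basis. This applies to $\ker\mathcal O_i$. Hence, if $\mathcal O_ie_k\ne0$, the $k$th coordinate functional vanishes on $\ker\mathcal O_i$ and equals $q_{ik}\mathcal O_i$ for some row vector $q_{ik}$.

By sparse observability, each $k$ has at least $2f+1$ such sensors. Take the medians of the real and imaginary parts of their values $q_{ik}b_i$. Each median lies between two good values, so its error is $O(\epsilon)$. Output the real part of the vector with these coordinates. ∎

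**Proof of Lemma 2.** Gaussian tail bounds give the event $\mathcal E_0$. For $t>d$, equation (1) and Definition 3 give $\|\bar x_t-A^dx_{t-d}\|\lesssim\zeta$, and hence $\|\bar x_t-x_t\|\lesssim\zeta$. The last bound also holds for $t\le d$.

It follows that $z_t$ and $\bar x_t-A\bar x_{t-1}$ have norm $O(\zeta)$. So do $Y_{i,t}$ and $y_{i,t}-C_i\bar x_t$ for good $i$. On $\mathcal E_0$, clipping leaves all these vectors unchanged if $\ell_0$ is large.

Let $K$ be the steady-state Kalman gain for $\mathcal G$, and let $F=(I-KC_{\mathcal G})A$. Since $(A,C_{\mathcal G})$ is observable and $Q,R\succ0$, we have $\|F^k\|\lesssim\rho^k$ for some $\rho<1$ (Anderson & Moore, 1979). Define $x_t^\star=Fx_{t-1}^\star+Ky_{\mathcal G,t}$, with $x_t^\star=0$ for $t\le0$. Its error $e_t=x_t-x_t^\star$ satisfies
$$e_t=Fe_{t-1}+(I-KC_{\mathcal G})w_{t-1}-Kv_{\mathcal G,t}.$$
Thus $\|e_t\|\lesssim\zeta$, and the covariance of $e_t$ increases from $0$ to $P_{\mathcal G}$. Subtracting the center gives
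$$x_t^\star-\bar x_t=F(x_{t-1}^\star-\bar x_{t-1})+K(y_{\mathcal G,t}-C_{\mathcal G}\bar x_t)-(I-KC_{\mathcal G})(\bar x_t-A\bar x_{t-1}).$$
On $\mathcal E_0$, the last two terms together equal $Lr_t$ for a fixed matrix $L$.

Put $\Theta^\star=A[L,FL,\dots,F^{\ell-1}L]$, so that $\|\Theta^\star\|_F\lesssim1$. Unrolling $\ell$ steps shows that on $\mathcal E_0$,
$$\|\Theta^\star\phi_t-z_t+Ae_t\|=\|AF^\ell(x_{t-\ell}^\star-\bar x_{t-\ell})\|\le1/T,$$
where the inequality uses $\ell\ge\ell_0\log T$. Since $\mathbb E\|MAe_t\|^2\le\mathrm{opt}$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal E_0}\mathcal L^\star]\le T(\sqrt{\mathrm{opt}}+1/T)^2=T\cdot\mathrm{opt}+O(1).\qquad∎$$

## D Proof of Theorem 3 (Matching the oracle)

We use three known facts. For vectors $\varphi_1,\dots,\varphi_k$, let $\Lambda_j=I+\sum_{s\le j}\varphi_s\varphi_s^\top$.

**(F1)** (Hazan et al., 2007.) We have $\sum_{j\le k}\varphi_j^\top\Lambda_j^{-1}\varphi_j\le\log\det\Lambda_k$.

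**(F2)** (Vovk, 2001; Azoury & Warmuth, 2001.) For any reals $b_j$ and any $\theta$, the forecasts $\hat b_j=\varphi_j^\top\Lambda_j^{-1}\sum_{s<j}b_s\varphi_s$ satisfy
$$\sum_{j\le k}(\hat b_j-b_j)^2\le\sum_{j\le k}(\theta^\top\varphi_j-b_j)^2+\|\theta\|^2+\max_jb_j^2\cdot\log\det\Lambda_k .$$

**(F3)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Suppose the $\varphi_j$ are predictable, and the scalars $\eta_j$ are adapted, conditionally centered and conditionally $\sigma$-sub-Gaussian. With probability at least $1-\beta$, for all $k$,
$$\Big\|\Lambda_k^{-1/2}\sum_{j\le k}\eta_j\varphi_j\Big\|^2\le\sigma^2\big(\log\det\Lambda_k+2\log(1/\beta)\big).$$

In all our uses, $k\le T$ and the vectors have dimension $O(\ell)$ and norm polynomial in $\ell$. Hence
$$\log\det\Lambda_k\lesssim\ell\log(T\ell)\lesssim\ell^2.\tag{4}$$
Since $\hat s_t-Ax_t=\hat z_t-z_t$, our task is to bound the expectation of $\mathcal L=\sum_t\|M(\hat z_t-z_t)\|^2$.

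**Error of the ideal forecast.** Define
$$z_t^\circ=\Big(\sum_{s\prec t}z_s\phi_s^\top\Big)V_t^{-1}\phi_t .$$
Apply (F2) to each thread and each coordinate of $Mz_t$, with the corresponding row of $M\Theta^\star$ as $\theta$. On $\mathcal E_0$ we have $\|z_t\|^2\lesssim\ell$, so
$$\sum_t\|M(z_t^\circ-z_t)\|^2\le\mathcal L^\star+O(\ell^3).\tag{5}$$

**Decoding error.** For good $i$, put $\Xi_{i,t}=\sum_{s\prec t}\xi_{i,s}\phi_s^\top$. By (2),
$$m_{i,t}-\mathcal O_iz_t^\circ=\Xi_{i,t}V_t^{-1}\phi_t .$$
The vector $\phi_s$ is $\mathcal F_s$-measurable, while $\xi_{i,s}$ is independent of $\mathcal F_s$ and $\mathcal F_{s+d}$-measurable. So (F3) applies within each thread to each coordinate of $\xi_{i,s}$.

Take $\beta=T^{-10}$. The extra term $\phi_t\phi_t^\top$ in $V_t$ only decreases the normalized norm. We obtain an event $\mathcal E\subseteq\mathcal E_0$ of probability $1-O(T^{-10})$ on which $\|\Xi_{i,t}V_t^{-1/2}\|_F^2\lesssim\ell^2$ for all good $i$ and all $t\le T$. On $\mathcal E$, Definition 3, (F1) and (4) give
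$$\sum_t\|\hat z_t-z_t^\circ\|^2\le\kappa\sum_t\sum_{i\in\mathcal G}\|\Xi_{i,t}V_t^{-1/2}\|_F^2\;\phi_t^\top V_t^{-1}\phi_t\lesssim\ell^4.\tag{6}$$

**Combining the bounds.** Minkowski's inequality, (5), (6) and Lemma 2 yield
$$\sqrt{\mathbb E[\mathbf 1_{\mathcal E}\mathcal L]}\le\sqrt{T\cdot\mathrm{opt}+O(\ell^3)}+O(\ell^2).$$
Squaring gives $T\cdot\mathrm{opt}+O(\ell^2\sqrt T+\ell^4)$.

It remains to handle the complement of $\mathcal E$. Always $|\phi_s^\top V_t^{-1}\phi_t|\le1$ for $s\prec t$, so $\|m_{i,t}\|\lesssim T\zeta$ for good $i$. Definition 3 with $x=0$ gives $\|\hat z_t\|\lesssim T\zeta$, and hence $\mathcal L\lesssim T^3\zeta^2$. Since $\mathbb E\zeta^4\lesssim T$, Cauchy–Schwarz gives
$$\mathbb E[\mathbf 1_{\mathcal E^c}\mathcal L]\lesssim T^3\cdot T^{1/2}\cdot T^{-5}\le1.\qquad∎$$

## E Proof of Theorem 4 (Polylogarithmic regret)

Define $\mathcal L$ as in Appendix D. Always $\|\hat z_t\|\le\sqrt\ell\,\|\phi_t\|\lesssim\ell^2$, and each thread has at most $n+1$ epochs.

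**Good sensors pass every audit.** Both $\psi_s$ and the index of the epoch containing $s$ are $\mathcal F_s$-measurable. So we can apply (F3) in each thread to the vectors $\psi_s\mathbf 1\{s\text{ is in epoch }j\}$, for each $j\le n+1$.

At an audit, put $N^\circ=\sum_sz_s\psi_s^\top W^{-1/2}$. Good labels are not changed by clipping on $\mathcal E_0$. Thus (2) and (4) give an event $\mathcal E\subseteq\mathcal E_0$ of probability $1-O(T^{-10})$ on which, at every audit,
$$\|N_i-\mathcal O_iN^\circ\|_F\lesssim\ell\qquad(i\in\mathcal G).$$
We work on $\mathcal E$ until the last paragraph. Summing Definition 3 over columns gives $\|\hat N-N^\circ\|_F\lesssim\ell$. The test statistic of a good sensor is therefore $O(\ell)$, which is below $\ell^2$ if $\ell_0$ is large.

So $S\supseteq\mathcal G$ throughout. In particular, $\mathcal O_S^\dagger\mathcal O_S=I$, $\|\mathcal O_S^\dagger\|\lesssim1$ and $\|\tilde z_t\|\lesssim\ell$.

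**Sensors that pass cannot bias the labels.** Fix an epoch, and let $\mathcal I$ consist of all its rounds except the last. Assume $\mathcal I$ is nonempty. The audit over exactly these rounds removed nobody. At that audit, every $i\in S$, good or bad, therefore has $\|N_i-\mathcal O_iN^\circ\|_F\lesssim\ell^2$. Stacking and multiplying by $\mathcal O_S^\dagger$ gives
$$\Big\|\sum_{t\in\mathcal I}(\tilde z_t-z_t)\psi_t^\top W^{-1/2}\Big\|_F\lesssim\ell^2,\qquad W=I+\sum_{t\in\mathcal I}\psi_t\psi_t^\top.\tag{7}$$

**Regret within an epoch.** Put
$$D=M[-\Theta^\star,\ I],\qquad \Delta_t=D\psi_t=M(\hat z_t-\Theta^\star\phi_t),\qquad X=\sum_{t\in\mathcal I}\|\Delta_t\|^2 .$$
Expanding squares,
$$\sum_{t\in\mathcal I}\Big(\|M(\hat z_t-z_t)\|^2-\|M(\Theta^\star\phi_t-z_t)\|^2\Big)=\mathcal T_1+\mathcal T_2-X,\tag{8}$$
where
$$\mathcal T_1=2\sum_{t\in\mathcal I}\langle M(\hat z_t-\tilde z_t),\Delta_t\rangle,\qquad \mathcal T_2=2\sum_{t\in\mathcal I}\langle M(\tilde z_t-z_t),\Delta_t\rangle .$$

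*The term $\mathcal T_1$.* Let $\Theta_t$ be the parameter used in round $t$. Let $H_t^-$ and $H_t$ be the values of $H$ before and after that round's update. The $t$th term of $\mathcal T_1$ is $g_t=\langle\nabla_t,\Theta_t-\Theta^\star\rangle$. For large $\ell_0$, the matrix $\Theta^\star$ lies in the ball onto which we project. Hence
$$\|\Theta_{t+d}-\Theta^\star\|_{H_t}^2\le\|\Theta_t-\Theta^\star\|_{H_t^-}^2+\gamma g_t^2-2g_t+\nabla_t^\top H_t^{-1}\nabla_t .$$
Sum over $\mathcal I$, and apply (F1) and (4) to the vectors $\sqrt\gamma\,\nabla_t$. This gives
$$2\mathcal T_1\le\|\Theta^\star\|_F^2+\gamma\sum_{t\in\mathcal I}g_t^2+O(\ell^2/\gamma).$$
Since $g_t^2\lesssim\ell^4\|\Delta_t\|^2$ and $\gamma=\ell^{-5}$, the middle term is at most $X$ for large $\ell_0$. So $\mathcal T_1\le X/2+O(\ell^7)$.

*The term $\mathcal T_2$.* We have $\|DW^{1/2}\|_F^2=\|D\|_F^2+X$. By Cauchy–Schwarz and (7),
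$$\mathcal T_2=2\Big\langle M\sum_{t\in\mathcal I}(\tilde z_t-z_t)\psi_t^\top W^{-1/2},\ DW^{1/2}\Big\rangle\le O(\ell^2)\sqrt{\|D\|_F^2+X}\le X/2+O(\ell^4).$$

**Combining the bounds.** The terms in $X$ cancel, so (8) is at most $O(\ell^7)$. The last round of an epoch costs $O(\ell^4)$, and there are at most $d(n+1)$ epochs in total. Thus $\mathcal L\le\mathcal L^\star+O(\ell^7)$ on $\mathcal E$.

Off $\mathcal E$ we use $\mathcal L\lesssim T(\ell^4+\zeta^2)$, which contributes $O(\ell^4)$ in expectation. Lemma 2 finishes the proof. ∎

## F Proof of Corollary 5 (Secure LQG control)

The controller knows the response to its own inputs, given by $x_{t+1}^u=Ax_t^u+Bu_t$ and $x_0^u=0$. Subtract $x_t^u$ from the state and $C_ix_t^u$ from each reading. This gives an instance of Definition 1, since the attack remains adapted. Run Algorithm 2 on it, and add $Ax_t^u$ to its output to obtain an estimate $\hat s_t$ of $Ax_t$.

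Let $\Pi\succeq0$ be the stabilizing solution of the control Riccati equation. Put $\Psi=R_c+B^\top\Pi B$ and $M=\Psi^{-1/2}B^\top\Pi$. The Riccati equation gives the identity
$$x^\top Q_cx+u^\top R_cu+(Ax+Bu)^\top\Pi(Ax+Bu)-x^\top\Pi x=\|\Psi^{1/2}u+MAx\|^2 .$$
The classical separation theorem states that
$$J_{\mathcal G}=\operatorname{tr}(\Pi Q)+\operatorname{tr}(MAP_{\mathcal G}A^\top M^\top).$$

Use this weight $M$, normalized, in Algorithm 2, and apply $u_t=-\Psi^{-1/2}M\hat s_t$. The right side of the identity becomes $\|M(\hat s_t-Ax_t)\|^2$. All second moments are finite by induction on $t$. Take expectations and sum over $t\le T$. Since $w_t$ is independent of $\mathcal F_t$ and $x_1=w_0$, the expected total cost is at most
$$(T+1)\operatorname{tr}(\Pi Q)+\sum_{t=1}^T\mathbb E\|M(\hat s_t-Ax_t)\|^2\le TJ_{\mathcal G}+O(\log^7T),$$
where the last step is Theorem 4. ∎
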